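# A SHORT PROOF OF THE FUNCTIONAL LAW OF THE ITERATED LOGARITHM FOR WEIGHTED UNIFORM QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

Einmahl and Mason (1988) determined the almost sure behavior of the truncated uniform quantile process divided by a nondecreasing weight $q$ for which $(s\log\log(1/s))^{1/2}/q(s)$ has a limit, finite or infinite, at zero. We give a short proof of their theorem in full, using only Doob's inequalities, the Borel–Cantelli lemmas and Finkelstein's law for the unweighted empirical process. The main tool is a maximal inequality that is uniform in both the sample size and the quantile level. Together with a direct lower bound, it also yields their Csáki-type laws for power weights, with the exact constants.

*Key words and phrases.* Uniform quantile process, weight functions, law of the iterated logarithm, reverse martingales.

## 1. Introduction and statements of results

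Consider independent uniform $(0,1)$ random variables $U_1,U_2,\dots$. Denote by $G_n$ the empirical distribution function of the first $n$ of them, and by $U_{1,n}\le\dots\le U_{n,n}$ their order statistics. Put $U_n(s)=U_{\lceil ns\rceil,n}$ for $0<s\le1$ and $U_n(0)=U_{1,n}$. The empirical and quantile processes are
$$\alpha_n(s)=n^{1/2}\{G_n(s)-s\},\qquad \beta_n(s)=n^{1/2}\{U_n(s)-s\},\qquad 0\le s\le1.$$
Let $\tilde\beta_n$ equal $\beta_n$ on $[1/(n+1),n/(n+1)]$ and vanish off this interval. We abbreviate "with probability 1" to "wp 1" and write
$$L(x)=\log\log(x\vee3),\qquad l_n=L(n),\qquad g(\lambda)=\lambda-1-\log\lambda .$$

Our aim is a simple proof of the main theorem of Einmahl and Mason (EM) (1988), their Theorem 1. The statements come first, followed by remarks on the method and on earlier work. Section 2 contains the proofs.

Let $Q^*$ be the class of nondecreasing functions $q:[0,1]\to[0,\infty)$ that are positive on $(0,1]$. Let $B[0,1]$ be the space of bounded functions on $[0,1]$, with supremum norm $\|\cdot\|$. Write $F$ for the set of absolutely continuous $f$ with $f(0)=f(1)=0$ and $\int_0^1(f')^2\le1$, and put $F_q=\{f/q:f\in F\}$. Quotients by $q$ are given the value $0$ at $s=0$.

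**THEOREM 1** (Einmahl and Mason). *Suppose that $q\in Q^*$ and*
$$\lim_{s\downarrow0}\,(s\log\log(1/s))^{1/2}/q(s)=\rho\in[0,\infty].\tag{1.1}$$
*Then wp 1,*
$$\limsup_{n\to\infty}\sup_{0<s\le1}\frac{|\tilde\beta_n(s)|}{q(s)(2l_n)^{1/2}}=(2^{-1/2}\rho)\vee\sup_{0<s\le1/2}\frac{(s(1-s))^{1/2}}{q(s)}.\tag{1.2}$$
*If $\rho=0$, then wp 1 the sequence $\{\tilde\beta_n/((2l_n)^{1/2}q)\}$ is relatively compact in $B[0,1]$ and its limit set is $F_q$. If $\rho>0$, then wp 1 it is not relatively compact.*

The proof rests on a bound that does not involve $q$. For every $\varepsilon>0$, wp 1 for all large $n$,
$$|\beta_n(s)|\le(1+\varepsilon)n^{-1/2}l_n+5(sl_n)^{1/2},\qquad 0\le s\le1.\tag{1.3}$$
After division by $q(s)(2l_n)^{1/2}$, the first term produces the constant $2^{-1/2}\rho$ and the second is negligible near zero. Away from zero the weight is harmless.

EM obtain Theorem 1 from their Theorem 2, which concerns power weights. Our proof does not need that theorem, but the same method proves it too. For $0<c<\infty$, let $\alpha_c^+$ be the root greater than $1$ of $g(\lambda)=1/c$.

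**THEOREM 2** (Einmahl and Mason). *Let $0\le\nu\le1/2$ and $0<a_n<1/2$ with $a_n\downarrow0$, and put*
$$T_n=\sup_{a_n\le s\le1/2}(a_n/s)^{1/2-\nu}\,|\beta_n(s)|/(sl_n)^{1/2}.$$

(I) *If $na_n/l_n\to0$, then wp 1, $\limsup_n(na_n/l_n)^{1/2}T_n=1$.*

(II) *If $na_n/l_n\to c\in(0,\infty)$, then wp 1, $\limsup_nT_n$ equals $c^{1/2}(\alpha_c^+-1)$ when $\nu<1/2$ and $2\vee c^{1/2}(\alpha_c^+-1)$ when $\nu=1/2$.*

(III) *If $na_n/l_n\uparrow\infty$ and $\log\log(1/a_n)/l_n\to c$, then wp 1, $\limsup_nT_n$ equals $2^{1/2}$ when $\nu<1/2$ and $(2(1+c))^{1/2}$ when $\nu=1/2$.*

In (I), EM also assume that $na_n$ is bounded away from zero, which is not needed here. We do not treat their Theorems 3–5, on tail processes, strong approximation and the Bahadur remainder.

**REMARK 1.** The original proof of Theorem 1 passes through all three parts of Theorem 2 for $\nu=1/2$. Besides the theorem of Finkelstein (1971), it draws on four groups of strong limit theorems:

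- Kiefer's (1970) theorem on the Bahadur remainder;
- Kiefer's (1972) laws for small quantiles;
- Csáki's (1977) laws for the standardized empirical process;
- Wellner's (1978) ratio laws.

One can shorten that route by quoting the bound of Csörgő and Révész (1978) on the standardized quantile process, but this imports the uniform estimate instead of proving it. We use none of these results. Their place is taken by one maximal inequality, the convergence of $\sum_{i,j}(ij)^{-\theta}$ for $\theta>1$, and a few lines on the sample minimum. No rate in the Bahadur representation is required, and no separate treatment of the ranges where $ns$ is smaller than, comparable to or larger than $l_n$.

**REMARK 2.** The closest antecedent of our argument is Wellner (1978), who derived the fixed-$n$ form of Inequality 1 below from the reverse martingale $G_n(t)/t$. Applying Doob's inequality once in each parameter is the device of Cairoli (1970). For reverse submartingales formed from convex functionals of the empirical measure, see Manole and Ramdas (2023).

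Dümbgen and Wellner (2014) use an additive iterated-logarithm correction like that in Lemma 1 at a fixed sample size, and their Lemma 6.1 contains the main case of (2.3). Bounds uniform in both $n$ and $s$ occur in sequential inference; see Howard and Ramdas (2022). Cai, Hu and Ramdas (2026) combine Gaussian approximation with binomial bounds to construct bands with a two-term width like that in (1.3), including the sharp width $l_n/n$ at the origin.

Lemma 3 is the easy half of a known law [see Kiefer (1972)], and its proof is the standard one. Separating a neighborhood of zero and applying Finkelstein's theorem elsewhere follows James (1975) and EM. In the proof of Theorem 2, the cut at $Ma_n$ is a device that EM attribute to K. S. Alexander. Lemma 4 follows the usual scheme of independent blocks and disjoint cells; compare Csáki (1977) and Lemma 12 of EM.

## 2. Proofs of the theorems

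We quote three facts. Only the first two enter the proof of Theorem 1.

**FACT 1** [Doob (1953)]. *Let $\{X_t:t\ge t_0\}$ be a nonnegative reverse submartingale, either indexed by integers or right-continuous on an interval. Then for $y>0$,*
$$P(\sup_tX_t\ge y)\le EX_{t_0}/y\qquad\text{and}\qquad E\sup_tX_t^2\le4EX_{t_0}^2 .$$

**FACT 2** [Finkelstein (1971)]. *Wp 1 the sequence $\{\alpha_n/(2l_n)^{1/2}\}$ is relatively compact in $B[0,1]$ with limit set $F$.*

**FACT 3** [Mallows (1968); Joag-Dev and Proschan (1983)]. *If $Y_1,\dots,Y_r$ are distinct coordinates of a multinomial vector, then $P(Y_i\ge y_i\text{ for all }i)\le\prod_iP(Y_i\ge y_i)$ for all real $y_1,\dots,y_r$.*

### Proof of Theorem 1

We begin with the maximal inequality and deduce (1.3) from it.

**INEQUALITY 1.** *For every integer $m\ge1$ and all $a,x>0$,*
$$P\big(g(U_n(s)/s)>x/(ma)\ \text{ for some }n\ge m\text{ and }a\le s\le1\big)\le8e^{-x}.$$

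PROOF. Put $R_n(t)=G_n(t)/t$ for $0<t\le1$. For fixed $n$ this is a reverse martingale in $t$, because given $\{G_n(u):u\ge t\}$ the observations in $(0,t]$ form a uniform sample from that interval. For fixed $t$ it is, by exchangeability, a reverse martingale in $n$ with respect to the $\sigma$-fields $\sigma(G_n,G_{n+1},\dots)$. These $\sigma$-fields do not depend on $t$.

The equation $g(\lambda)=x/(ma)$ has one root on each side of $1$. Let $\lambda$ be either root. Let $A$ be the event that, for some $n\ge m$ and $a\le s\le1$, we have $U_n(s)>\lambda s$ (if $\lambda>1$) or $U_n(s)<\lambda s$ (if $\lambda<1$). It suffices to show that $P(A)\le4e^{-x}$.

Put $b=\lambda a$. On $A$ the point $t=\lambda s$ lies in $[b,1)$, so we may assume that $b<1$. Since $U_n(s)\le t$ if and only if $G_n(t)\ge s$, at this point $R_n(t)<1/\lambda$ if $\lambda>1$, and $R_n(t)\ge1/\lambda$ if $\lambda<1$. In both cases,
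$$Z_n:=\sup_{b\le t\le1}\lambda^{-mbR_n(t)}\ge\lambda^{-ma}\qquad\text{for some }n\ge m.$$
The sequence $Z_n$ is a bounded reverse submartingale, being a supremum of convex functions of reverse martingales with a common filtration. Apply the first inequality of Fact 1 to $Z_n$, and then the second to $t\mapsto\lambda^{-mbR_m(t)/2}$. This gives
$$P(A)\le\lambda^{ma}EZ_m\le4\lambda^{ma}E\lambda^{-mG_m(b)}=4\lambda^{ma}(1-b+a)^m\le4e^{-ma\,g(\lambda)}=4e^{-x}.\qquad\square$$

For Theorem 1, only the case $a_n=1/n$ of the next lemma is needed.

**LEMMA 1.** *Let $a_n\in(0,1]$ be nonincreasing with $na_n$ nondecreasing, and let $\varepsilon>0$. Then wp 1 for all large $n$,*
$$ns\,g(U_n(s)/s)\le(1+\varepsilon)\{l_n+L(s/a_n)\},\qquad a_n\le s\le1.\tag{2.1}$$

PROOF. Choose $\theta>1$ with $\theta^3<1+\varepsilon$. For $i\ge1$ and $j\ge2$, put $m_j=\lceil\theta^j\rceil$ and $s_{ij}=\theta^{i-2}a_{m_j}$. Since $\sum_{i,j}(ij)^{-\theta}<\infty$, Inequality 1 and the Borel–Cantelli lemma show that wp 1, for all large $j$ and all $i$,
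$$m_js_{ij}\,g(U_n(s)/s)\le\theta\log(ij)\qquad\text{whenever }n\ge m_j,\ s_{ij}\le s\le1.\tag{2.2}$$

Given a large $n$, take $j$ with $\theta^j\le n<\theta^{j+1}$. Then $m_j\le n\le\theta m_j$, and so $s_{1j}\le a_n\le a_{m_j}$. Given $s\in[a_n,1]$, take $i$ with $s_{ij}\le s<\theta s_{ij}$. Then $ns\le\theta^2m_js_{ij}$, so by (2.2) the left side of (2.1) is at most $\theta^3\log(ij)$. Finally, $\theta^j\le n$ and $\theta^{i-2}\le s/a_n$ give
$$\log(ij)\le l_n+L(s/a_n)+C,$$
where $C$ depends only on $\theta$. As $l_n\to\infty$, (2.1) follows. $\square$

**LEMMA 2.** *For every $\varepsilon>0$, wp 1 the bound* (1.3) *holds for all large $n$.*

PROOF. First note that
$$g(u)\le z\quad\text{implies}\quad|u-1|\le z+(2z)^{1/2}.\tag{2.3}$$
For $u\le1$ this follows from $g(u)\ge(1-u)^2/2$. For $u>1$, put $v=(2z)^{1/2}$. Then $e^v\ge1+v+z$ gives $g(1+v+z)\ge z$, and $g$ is strictly increasing on $[1,\infty)$.

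Take $\varepsilon\le1$ and $a_n=1/n$ in Lemma 1, and call the right side of (2.1) $X$. For $1/n\le s\le1$ we have $L(ns)\le l_n\wedge ns\le(nsl_n)^{1/2}$. Hence $X\le4l_n$ and $X\le(1+\varepsilon)l_n+2(nsl_n)^{1/2}$. By (2.3),
$$n|U_n(s)-s|\le X+(2nsX)^{1/2}\le(1+\varepsilon)l_n+5(nsl_n)^{1/2}.$$
For $s<1/n$ we have $U_n(s)=U_n(1/n)$, so the left side is at most $(1+\varepsilon)l_n+5l_n^{1/2}+1$. This is eventually less than $(1+2\varepsilon)l_n$, and $\varepsilon$ is arbitrary. $\square$

For lower bounds we use the sequence $n_j=j^{4j}$, which satisfies
$$n_{j-1}/n_j\le j^{-4}\qquad\text{and}\qquad l_{n_j}\sim\log j.\tag{2.4}$$

**LEMMA 3.** *Wp 1, $\limsup_n nU_{1,n}/l_n\ge1$.*

PROOF. Put $t_j=(\log j)/n_j$. The events $\{U_k>t_j\text{ for all }n_{j-1}<k\le n_j\}$ are independent and have probability at least $(1-t_j)^{n_j}\sim1/j$. Hence wp 1 infinitely many of them occur. Also, $P(U_{1,n_{j-1}}\le t_j)\le j^{-4}\log j$ is summable. Thus wp 1, $n_jU_{1,n_j}>\log j$ infinitely often. $\square$

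COMPLETION OF THE PROOF OF THEOREM 1. Fix a sample point without ties at which the conclusions of Fact 2, Lemma 2 (for all rational $\varepsilon>0$) and Lemma 3 hold. The rest of the argument is deterministic. Write $\xi_n=\tilde\beta_n/(2l_n)^{1/2}$.

*Away from zero.* The Cauchy–Schwarz inequality gives, for $f\in F$,
$$|f(t)-f(s)|\le|t-s|^{1/2},\qquad |f(s)|=\Big|\int_0^1(1_{[0,s]}-s)f'\Big|\le(s(1-s))^{1/2}.\tag{2.5}$$
The last bound is attained by a tent function with peak at $s$.

By Fact 2 there are $f_n\in F$ with $\|\alpha_n/(2l_n)^{1/2}-f_n\|\to0$. Moreover,
$$|\beta_n(s)+\alpha_n(U_n(s))|=n^{1/2}|G_n(U_n(s))-s|\le n^{-1/2}.$$
It follows first that $\sup_s|U_n(s)-s|\to0$, and then, by (2.5), that $\|\beta_n/(2l_n)^{1/2}+f_n\|\to0$. Since $|f_n|\le n^{-1/2}$ where $\beta_n$ is truncated, also $\|\xi_n+f_n\|\to0$. As $F=-F$, we conclude that
$$\{\xi_n\}\text{ is relatively compact with limit set }F.\tag{2.6}$$
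Since $1/q$ is bounded on $[\eta,1]$ for each $0<\eta<1/2$, (2.5) and (2.6) yield
$$\limsup_{n\to\infty}\sup_{\eta\le s\le1}|\xi_n(s)|/q(s)=\sup_{\eta\le s\le1/2}(s(1-s))^{1/2}/q(s).\tag{2.7}$$
Here we used that $(s(1-s))^{1/2}/q(s)$ is nonincreasing on $[1/2,1]$.

*Near zero.* Put
$$s_n=1/(n+1),\qquad \rho_n=(l_n/n)^{1/2}/q(s_n),\qquad \delta(\eta)=\sup_{0<s\le\eta}s^{1/2}/q(s).$$
By (1.1), $\rho_n\to\rho$. Lemma 3 therefore gives, for every $\rho\in[0,\infty]$,
$$\limsup_{n\to\infty}\frac{\xi_n(s_n)}{q(s_n)}=\limsup_{n\to\infty}\,2^{-1/2}\rho_n\frac{n(U_{1,n}-s_n)}{l_n}\ge2^{-1/2}\rho.\tag{2.8}$$
This proves (1.2) when $\rho=\infty$.

When $\rho<\infty$, (1.1) shows that $\delta(\eta)\to0$ as $\eta\downarrow0$. Since $\xi_n$ vanishes below $s_n$ and $q$ is nondecreasing, (1.3) gives
$$\limsup_{n\to\infty}\sup_{0<s\le\eta}|\xi_n(s)|/q(s)\le2^{-1/2}\rho+4\delta(\eta).\tag{2.9}$$
Combining (2.7)–(2.9) and letting $\eta\downarrow0$ proves (1.2).

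*Compactness.* Let $\rho=0$, and suppose that $\xi_n\to f\in F$ along a subsequence. By (2.5) and (2.9), along this subsequence $\limsup\|\xi_n/q-f/q\|\le5\delta(\eta)$ for every $\eta$. Hence $\xi_n/q\to f/q$. By (2.6), every subsequence has a further subsequence of this kind, and every $f\in F$ arises. So $\{\xi_n/q\}$ is relatively compact with limit set $F_q$.

Let $\rho>0$, and choose $0<c<2^{-1/2}\rho$. By (2.8), $\xi_n(s_n)/q(s_n)>c$ for infinitely many $n$. If $m<n$ are two such indices, then $\xi_m(s_n)=0$, and so $\|\xi_n/q-\xi_m/q\|>c$. Thus the sequence is not relatively compact. $\square$

### Proof of Theorem 2

For $z>0$, define $\kappa(z)>0$ by $g(1+z^{1/2}\kappa(z))=z$, so that $\kappa(1/c)=c^{1/2}(\alpha_c^+-1)$. The identity
$$g(1+v)=v^2\int_0^1\frac{y\,dy}{1+vy},\qquad v>-1,\tag{2.10}$$
shows that $\kappa$ is continuous and increasing on $[0,\infty)$ once we set $\kappa(0)=2^{1/2}$. It also shows that $g(1-v)\ge g(1+v)$ for $0<v<1$. Consequently,
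$$ns\,g(U_n(s)/s)\le wl_n\quad\text{implies}\quad|\beta_n(s)|/(sl_n)^{1/2}\le w^{1/2}\kappa(wl_n/(ns)).\tag{2.11}$$

One lemma supplies all the lower bounds in (II) and (III).

**LEMMA 4.** *For all large $n$, let $S_n$ be a nonempty finite subset of $(0,1)$ in which consecutive points have ratio at least $(\log n)^4$. Suppose that $\max S_n\to0$, that $(\log\#S_n)/l_n\to b<\infty$, and that $l_n/(ns)\to d<\infty$ uniformly in $s\in S_n$. Then wp 1,*
$$\limsup_{n\to\infty}\max_{s\in S_n}\beta_n(s)/(sl_n)^{1/2}\ge(1+b)^{1/2}\kappa((1+b)d).$$

PROOF. Fix $0<w<1+b$. Let $n=n_j$ and $N=n_j-n_{j-1}$, and write $S_n=\{s_1<\dots<s_r\}$. Then $r=j^{b+o(1)}$. Also $r=O(\log n)=O(j\log j)$, since eventually $s_1\ge1/n$. All estimates below are uniform in $i$ as $j\to\infty$.

Define $t_i>s_i$ by $ns_i\,g(t_i/s_i)=wl_n$. Then
$$n^{1/2}(t_i-s_i)/(s_il_n)^{1/2}\to w^{1/2}\kappa(wd).\tag{2.12}$$
In particular $t_i=O(s_i)$, so eventually $0=:t_0<t_1<\dots<t_r<1$. It suffices to show that wp 1, for infinitely many $j$, some $i$ satisfies $G_n(t_i)<s_i$. Indeed, then $U_n(s_i)>t_i$, and we may use (2.12) and let $w\uparrow1+b$.

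Write $nG_n(t_i)=Y_i+W_i$, where
$$Y_i=\#\{k:\ n_{j-1}<k\le n,\ t_{i-1}<U_k\le t_i\}.$$
The remainder $W_i$ is a sum of independent indicators with mean
$$\mu_i=n_{j-1}t_i+Nt_{i-1}=O(j^{-4}ns_i).$$
Put $\Delta_i=l_n^{1/4}(ns_i)^{1/2}$. By Chebyshev's inequality, the probability that $W_i>\mu_i+\Delta_i$ for some $i$ is $O(rj^{-4})$, which is summable. Set
$$y_i=ns_i-\mu_i-2\Delta_i,\qquad A_i=\{Y_i<y_i+\Delta_i\}.$$
It remains to show that wp 1 the event $\bigcup_iA_i$ occurs for infinitely many $j$.

The law $P_i$ of $Y_i$ is binomial $(N,p_i)$, where $Np_i=nt_i-\mu_i$. We have $y_i\sim ns_i$ and, by (2.12), $Np_i-y_i\sim n(t_i-s_i)$. Let $Q_i$ be the binomial $(N,y_i/N)$ law. Using $\log(1+x)\le x$, and then (2.10) and (2.12), we bound its relative entropy by
$$K(Q_i,P_i)\le y_i\,g(Np_i/y_i)+\frac{(Np_i-y_i)^2}{N(1-p_i)}=(w+o(1))l_n .$$
Chebyshev's inequality gives $Q_i(A_i)\ge1-l_n^{-1/2}$. Jensen's inequality on $A_i$ and on its complement gives the standard estimate
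$$Q_i(A_i)\log(1/P_i(A_i))\le K(Q_i,P_i)+\log2 .$$
Hence $P(A_i)\ge j^{-w+o(1)}$, and by Fact 3,
$$P\Big(\bigcup_iA_i\Big)\ge1-\exp(-j^{\,b-w+o(1)}).$$
Since $b-w>-1$, these probabilities have an infinite sum. The unions are independent for different $j$, so the Borel–Cantelli lemma applies. $\square$

PROOF OF PART (I). By (1.3), and because $1-\nu\ge1/2$, wp 1 for all large $n$,
$$(nU_{1,n}-na_n)/l_n\le(na_n/l_n)^{1/2}T_n\le1+\varepsilon+5(na_n/l_n)^{1/2}.$$
The left inequality comes from taking $s=a_n$. Now apply Lemma 3 and let $\varepsilon\downarrow0$. $\square$

PROOF OF PARTS (II) AND (III). Put $b=\lim L(1/a_n)/l_n$ and $d=\lim l_n/(na_n)$. Thus $(b,d)=(1,1/c)$ in (II) and $(b,d)=(c,0)$ in (III). Both parts assert that wp 1,
$$\limsup_{n\to\infty}T_n=\begin{cases}\kappa(d),&\nu<1/2,\\ \kappa(d)\vee(2(1+b))^{1/2},&\nu=1/2.\end{cases}\tag{2.13}$$

Fix $M>1$. Apply Lemma 1 to the sequence $1/n$ in case (II), and to the sequence $a_n$ in case (III). In either case the term $L(\cdot)$ in (2.1) is $o(l_n)$ uniformly on $[a_n,Ma_n]$, and at most $(b+o(1))l_n$ on $[a_n,1]$. Using (2.11) on each side of $Ma_n$ and letting $\varepsilon\downarrow0$, we obtain wp 1
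$$\limsup_{n\to\infty}T_n\le\kappa(d)\vee\big\{M^{\nu-1/2}(1+b)^{1/2}\kappa((1+b)d/M)\big\}.$$
Letting $M\to\infty$ gives the upper bound in (2.13).

Lemma 4 with $S_n=\{a_n\}$ gives $\limsup_nT_n\ge\kappa(d)$ wp 1. Since $\kappa(d)\ge2^{1/2}$, only the case $\nu=1/2$, $b>0$ remains. Here take
$$S_n=\{a_n(\log n)^{4i}:i\ge1\}\cap(0,a_n^{1/2}].$$
This set has $\lfloor\log(1/a_n)/(8l_n)\rfloor$ points, so $(\log\#S_n)/l_n\to b$. Also $l_n/(ns)\to0$ uniformly on it. Lemma 4 now gives $\limsup_nT_n\ge(2(1+b))^{1/2}$ wp 1, which proves (2.13). $\square$
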